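# A short proof that mixtures of rectangles in $\mathbb{R}^d$ can be learned from a stream

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang proved that a mixture of $k$ uniform distributions over rectangles in $\mathbb{R}^d$ can be learned to $L^1$ error $\epsilon$ from an arbitrarily ordered stream of samples, using $2\ell+2$ passes and memory $\tilde O(k^2d^4\epsilon^{-2/\ell}+(4k)^d)$. We give a short, elementary proof of this theorem. The proof shows that one pass and memory $\tilde O(4^dk)$ suffice, within the original bounds on stream length and update time.

The masses that the mixture assigns to the cubes of a grid have a mixed difference with at most $4^dk$ nonzero entries, however fine the grid is. We read these entries from counts of the samples modulo a few random primes, and add them up.

## 1 Introduction

When a data set is far larger than main memory, a learning algorithm must work from a small summary built while scanning the data. The **streaming model** describes this situation. The input is read in sequential passes, in an order the algorithm does not control, and the costs are the number of passes and the size of the summary.

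We consider density estimation in this model. The stream consists of samples from a **mixture of $k$ uniform distributions over axis-aligned rectangles**, which may overlap. Its density $F$ is supported in $[0,1]^d$ and is bounded by a known number $w$. The task is to output a function $G$ such that $\int|F-G|\le\epsilon$ with probability at least $1-\delta$.

Chang and Kannan [3] treated dimensions one and two, and Guha and McGregor [10] later improved on their work. Chang [2, Theorem 2 and Corollary 3] solved the problem in every dimension. For each integer $\ell\ge1$, his algorithm makes $2\ell+2$ passes and uses

$$\text{memory }\ \tilde O\!\left(\frac{k^2d^4}{\epsilon^{2/\ell}}+(4k)^d\right)\quad\text{and update time }\ O\!\left(\frac{d^3k^2}{\epsilon^2}\log\frac{kw}{\epsilon\delta}\right).\tag{1}$$

For every $\ell$, the stream length it assumes is at least of order $(kdw/\epsilon)^{4d+2}\log(1/\delta)$. Our purpose is to prove this theorem more simply.

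### 1.1 Our results

Let $\lambda=\log(kdw/\epsilon\delta)$. We give a **one pass** algorithm that stores $O(4^dk(d\lambda)^3)$ words and spends time $O(d\lambda)$ on each sample (Theorem 3). It needs a stream of length $O\big((k/\epsilon)^2\,d\lambda\,(40kdw/\epsilon)^{2d}\big)$. Chang's theorem follows for all $\ell$ at once (Corollary 4). The proof uses two outside facts: Hoeffding's inequality and Chebyshev's bound on the size of primes.

#### 1.1.1 Discussion of results

The memory is polylogarithmic in $1/\epsilon$ after a single pass, so the term $\epsilon^{-2/\ell}$ in (1) is not needed. The computation after the pass is explicit and takes time at most linear in the length of the stream. As in [2], the memory and the stream length are exponential in $d$, and the samples must come from an exact mixture.

### 1.2 Overview of methods

Lay a fine grid over an interval of constant density. The masses of the grid intervals form a sequence

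$$0,\dots,0,\ *,\ c,\dots,c,\ *,\ 0,\dots,0,$$

whose consecutive differences vanish in all but four places. A rectangle is a product of intervals, so differencing once in every coordinate leaves at most $4^d$ nonzero entries, all next to its corners. A mixture leaves at most $4^dk$, and prefix sums restore the masses.

To find these entries, we number the grid cubes and count the samples by cube number modulo a random prime. The numbering is additive, so the differencing can be carried out on the counters after the pass. Any given entry usually shares its residue with no other nonzero entry, and a median over several primes discards the exceptions.

#### 1.2.1 Comparison to the algorithm in [2]

Chang locates the faces of the rectangles by repeatedly sampling, partitioning and testing. The test asks whether the density is nearly independent of one coordinate, and it is implemented with Indyk's $\ell_1$ sketch [14], which uses stable distributions and a pseudorandom generator. A further pass merges cells. An induction on the coordinates then shows that the density is nearly constant on their intersections, and VC bounds control the sampling throughout.

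Working with corners removes all of these steps. We estimate the entries of one fixed sparse vector, and this vector is linear in $F$, so overlapping rectangles need no separate treatment.

### 1.3 Related work

Apart from [2, 3, 10], the closest work is on histogram maintenance. Gilbert *et al.* [9] in one dimension, and Thaper *et al.* [16] in several, extract a good histogram from a one pass sketch that preserves norms. Their methods suggest another route to one pass learning: discretize, sketch, and search for a mixture whose sketch is close. That route needs a norm-sketching theorem with limited randomness, followed by an exhaustive or greedy search. The proof below needs neither.

Our tools are known. Differencing a piecewise constant function and restoring it by summation is familiar from computer graphics [6, 12] and from sparse recovery [1]. Tables of counts modulo primes, and the argument that they isolate the entries of a sparse vector, are due to Gąsieniec and Muthukrishnan; see Ganguly and Majumder [7], who developed them into the CR-precis. The same reduction is used in sparse polynomial interpolation [8]. Choosing the prime at random goes back to Karp and Rabin [15], and taking a median over tables is standard in frequency estimation [4, 5]. Our contribution is the observation that Chang's problem reduces to these tools directly.

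### 1.4 Problem Setup

The density is $F=\sum_{i=1}^kc_i\mathbf 1_{R_i}$, where $c_i\ge0$ and each $R_i\subseteq[0,1]^d$ is a product of closed intervals. We are given $k$, $d$, a bound $w\ge\sup F$, and $\epsilon,\delta\in(0,1/2]$. Necessarily $w\ge1$. The stream holds $N$ independent samples from $F$, permuted arbitrarily.

A **word** has $O(\log N)$ bits. An arithmetic operation on words, or the rounding of a coordinate, takes one step. The notation $\tilde O$ omits polylogarithmic factors in the parameters and in $N$. This is also the convention needed in [2], whose last pass keeps up to $(4k)^d$ sample counts. We write $[n]=\{1,\dots,n\}$. Ceilings and inequalities of vectors are taken coordinatewise.

## 2 Main algorithm: SumCorners

### 2.1 Preliminaries

We fix the parameters

$$s=4^dk,\qquad n=\left\lceil\frac{4kdw}{\epsilon}\right\rceil,\qquad \tau=\frac{\epsilon}{4sn^d},\qquad T=\left\lceil\log_2\frac{2(n+1)^d}{\delta}\right\rceil,\qquad N_0=\frac{4^dT}{\tau^2}.$$

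#### 2.1.1 Two classical bounds

**Fact 1 (Hoeffding [13]).** *The average of $N$ independent random variables with values in an interval of length $B$ differs from its expectation by more than $\tau$ with probability at most $2\exp(-2N\tau^2/B^2)$.*

**Fact 2 (Chebyshev; see [11]).** *The $L$th prime is $O(L\log L)$.*

#### 2.1.2 The corner vector

For $z\in\mathbb Z^d$, let $Q_z=\{x:\lceil nx\rceil=z\}$, a cube of side $1/n$, and let $p(z)=\int_{Q_z}F$. Thus $p$ vanishes outside $[n]^d$.

**Definition 1 (corner vector).** *For $z\in\mathbb Z^d$, put*

$$D(z)=\sum_{e\in\{0,1\}^d}(-1)^{|e|}\,p(z-e),\qquad\text{where } |e|=e_1+\dots+e_d.$$

In words, $D$ is obtained from $p$ by applying the difference $f(i)\mapsto f(i)-f(i-1)$ in each coordinate. It vanishes outside $[n+1]^d$, and telescoping in each coordinate gives

$$p(z)=\sum_{y\in[n]^d,\ y\le z}D(y)\qquad\text{for } z\in[n]^d.\tag{2}$$

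**Lemma 1.** *$D$ has at most $s$ nonzero entries.*

**Proof:** Since $D$ is linear in $F$, it suffices to show that the indicator of one rectangle $\prod_j[a_j,b_j]$ yields at most $4^d$ nonzero entries. For this function $p(z)=\prod_jf_j(z_j)$, where $f_j(i)$ is the length of $[a_j,b_j]\cap(\frac{i-1}n,\frac in]$. Hence

$$D(z)=\prod_{j=1}^d\big(f_j(z_j)-f_j(z_j-1)\big).$$

Fix $j$, and let $\alpha=\lceil na_j\rceil$ and $\beta=\lceil nb_j\rceil$. Then $f_j$ is constant on each of the ranges $i<\alpha$, $\alpha<i<\beta$ and $i>\beta$. So the $j$th factor vanishes unless $z_j\in\{\alpha,\alpha+1,\beta,\beta+1\}$. $\square$

The subroutine **Residues** estimates $D$. We describe it and prove the following guarantee in Section 3.

**Theorem 2.** *Let $N\ge N_0$. **Residues** makes one pass, with $O(sT^3)$ words of memory and update time $O(T)$. Afterwards it can compute an estimate $\hat D(z)$ for any $z\in[n]^d$ in time $O(2^dT)$. With probability at least $1-\delta$,*

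$$|\hat D(z)-D(z)|\le\tau\qquad\text{for all }z\in[n]^d.\tag{3}$$

### 2.2 The Algorithm

> **Algorithm SumCorners**
>
> 1. Run **Residues** on the stream.
> 2. Compute $\hat D(y)$ for each $y\in[n]^d$ in turn, keeping only the set $S=\{y:|\hat D(y)|>\tau\}$ and its values. Abort if $|S|$ exceeds $s$.
> 3. Output this list. It represents the function
> $$G(x)=n^d\sum_{y\in S,\ y\le\lceil nx\rceil}\hat D(y)$$
> on $(0,1]^d$, with $G=0$ elsewhere.

**Theorem 3.** *If $N\ge N_0$, then with probability at least $1-\delta$, **SumCorners** outputs $G$ with $\int|F-G|\le\epsilon$. It uses one pass, $O(sT^3)$ words of memory, update time $O(T)$, and time $O(N_0)$ after the pass.*

**Proof:** The resource bounds follow from Theorem 2, since Step 2 takes time $O(n^d2^dT)=O(N_0)$. For the error, we compare both $F$ and $G$ with the function $\bar F$ that equals the average $n^dp(z)$ on each cube $Q_z$.

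The faces of the rectangles lie in at most $2kd$ axis-parallel hyperplanes. Each meets the interiors of at most $n^{d-1}$ of the cubes $Q_z$ with $z\in[n]^d$. On these cubes $|F-\bar F|\le w$, and inside all other cubes $F=\bar F$. Therefore

$$\int|F-\bar F|\le\frac{2kdw}{n}\le\frac\epsilon2.$$

Now assume (3). Then $S$ contains no $y$ with $D(y)=0$, so by Lemma 1 the algorithm does not abort. Each entry in $S$ is estimated to within $\tau$, and each $y\in[n]^d\setminus S$ has $|D(y)|\le2\tau$. The sum defining $G$ thus differs from the sum (2) in at most $s$ terms, by at most $2\tau$ each. It follows that $|G-\bar F|\le2s\tau n^d=\epsilon/2$ on $(0,1]^d$, and so $\int|G-\bar F|\le\epsilon/2$. $\square$

**Corollary 4 (Chang's theorem).** *There is an absolute constant $C$ such that, if $N\ge C(kdw/\epsilon)^{4d+2}\log(1/\delta)$, then for every $\ell\ge1$ the mixture can be learned to $L^1$ error $\epsilon$, with probability at least $1-\delta$, in at most $2\ell+2$ passes and within the bounds (1).*

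**Proof:** Put $u=kdw/\epsilon\ge 2d$. Then $n\le5u$ and $T=O(d\log u+\log\frac1\delta)$, which is within the update time in (1). Since $40^{2d}=O(d^d)$ and $d^d\log u\le u^{2d}$,

$$N_0=16\,(k/\epsilon)^2\,T\,(8n)^{2d}=O\!\left(u^2(40u)^{2d}\log u\,\log\tfrac1\delta\right)=O\!\left(u^{4d+2}\log\tfrac1\delta\right).$$

So Theorem 3 applies. Finally, $T=O(\log(N/\delta))$, so the memory is $\tilde O(4^dk)$ bits, and $4^dk\le(4k)^d$. $\square$

**Remark:** Theorem 2 of [2] is phrased with error $\epsilon^\ell$. To obtain that form, substitute $\epsilon^\ell$ for $\epsilon$, including inside the omitted logarithms. Those logarithms also contain a fixed power $d^c$, which is polylogarithmic in $(4k)^d$. For $k\ge2$ it is absorbed outright, because $kd^c=O(k^d)$.

## 3 An algorithm for estimating the corner vector

Number the points of $\mathbb Z^d$ by the additive map

$$h(z)=\sum_{j=1}^dz_j(n+1)^{j-1}.$$

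By uniqueness of expansions in base $n+1$,

$$0<|h(y)-h(z)|<(n+1)^d<2^T\qquad\text{for distinct }y,z\in[n+1]^d.\tag{4}$$

> **Algorithm Residues**
>
> 1. Draw $q_1,\dots,q_T$ independently and uniformly from the first $16sT$ primes. For each $t$, create a table $C_t$ of $q_t$ counters, all zero.
> 2. For each sample $x$ and each $t$, add $1$ to $C_t\big[h(\lceil nx\rceil)\bmod q_t\big]$.
> 3. Given $z\in[n]^d$, compute
> $$E_t(z)=\frac1N\sum_{e\in\{0,1\}^d}(-1)^{|e|}\,C_t\big[h(z-e)\bmod q_t\big]\qquad(t=1,\dots,T),$$
> and return as $\hat D(z)$ their median, that is, the $\lceil T/2\rceil$th smallest.

**Proof of Theorem 2:** We have $d\le T$ and $s\le n^d<2^T$. By Fact 2, each table therefore has $O(sT\log(sT))=O(sT^2)$ counters, and a sieve finds the primes in the same space. The bounds on memory and time follow. The tables do not depend on the order of the stream, so we may treat the samples as independent.

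Fix $z\in[n]^d$. We bound the probability of a sampling error and of too many collisions.

*Sampling error.* Condition on the primes. Since $h$ is additive, a sample is counted in $C_t[h(z-e)\bmod q_t]$ exactly when it lies in a cube $Q_{y-e}$ with $y\in\mathbb Z^d$ and $h(y)\equiv h(z)\pmod{q_t}$. Hence, with congruences taken modulo $q_t$,

$$\mathbb E\,E_t(z)=\sum_{y:\ h(y)\equiv h(z)}\ \sum_{e\in\{0,1\}^d}(-1)^{|e|}p(y-e)=\sum_{y:\ h(y)\equiv h(z)}D(y).\tag{5}$$

Moreover, $E_t(z)$ is an average of $N$ independent terms, one for each sample, each lying in $[-2^{d-1},2^{d-1}]$. By Fact 1 and $N\ge N_0$, the probability that $|E_t(z)-\mathbb E\,E_t(z)|>\tau$ for some $t$ is at most $2T\exp(-2T)\le2^{-T}$.

*Collisions.* Call a prime **bad** if it divides $h(y)-h(z)$ for some $y\ne z$ with $D(y)\ne0$. If $q_t$ is not bad, the right side of (5) is exactly $D(z)$. By Lemma 1 there are at most $s$ such differences, and by (4) each has fewer than $T$ prime factors. So each $q_t$ is bad with probability at most $1/16$, independently of the others. A union bound over subsets of $[T]$ shows that at least half of the $q_t$ are bad with probability at most $2^T\cdot16^{-T/2}=2^{-T}$.

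If neither event occurs, more than half of the $E_t(z)$ lie within $\tau$ of $D(z)$, and so does their median. Summing over $z$, we conclude that (3) fails with probability at most $2n^d2^{-T}\le\delta$. $\square$

## References

[1] E. Candès, J. Romberg, and T. Tao. Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. *IEEE Transactions on Information Theory*, 52(2):489–509, 2006.

[2] K. L. Chang. Multiple pass streaming algorithms for learning mixtures of distributions in $\mathbb R^d$. Version of January 13, 2009, whose numbering and bounds we follow. Preliminary version in *Proceedings of ALT*, 2007.

[3] K. Chang and R. Kannan. The space complexity of pass-efficient algorithms for clustering. In *Proceedings of SODA*, pages 1157–1166, 2006.

[4] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *Proceedings of ICALP*, pages 693–703, 2002.

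[5] G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *Journal of Algorithms*, 55(1):58–75, 2005.

[6] F. C. Crow. Summed-area tables for texture mapping. In *Proceedings of SIGGRAPH*, 1984.

[7] S. Ganguly and A. Majumder. CR-precis: a deterministic summary structure for update data streams. arXiv:cs/0609032, 2006.

[8] S. Garg and É. Schost. Interpolation of polynomials given by straight-line programs. *Theoretical Computer Science*, 410:2659–2662, 2009.

[9] A. C. Gilbert, S. Guha, P. Indyk, Y. Kotidis, S. Muthukrishnan, and M. Strauss. Fast, small-space algorithms for approximate histogram maintenance. In *Proceedings of STOC*, pages 389–398, 2002.

[10] S. Guha and A. McGregor. Space-efficient sampling. In *Proceedings of AISTATS*, pages 171–178, 2007.

[11] G. H. Hardy and E. M. Wright. *An Introduction to the Theory of Numbers*, Chapter XXII. Oxford University Press, fifth edition, 1979.

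[12] P. S. Heckbert. Filtering by repeated integration. In *Proceedings of SIGGRAPH*, 1986.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[14] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *Journal of the ACM*, 53(3):307–323, 2006.

[15] R. M. Karp and M. O. Rabin. Efficient randomized pattern-matching algorithms. *IBM Journal of Research and Development*, 31(2):249–260, 1987.

[16] N. Thaper, S. Guha, P. Indyk, and N. Koudas. Dynamic multidimensional histograms. In *Proceedings of SIGMOD*, pages 428–439, 2002.
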